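\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\cut}{{\rm cut}}

\onecolumn

\begin{document}

\title{On the Hardness of Approximating the Weight \\ Hierarchy of Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{generalized Hamming weights} (GHWs) of an $(n,k,r)$ \emph{locally repairable code} (LRC) obey a generalized Singleton-like bound, which an optimal LRC with $r\mid k$ meets at every index. We ask whether the weight hierarchy of an arbitrary code can at least be estimated, with errors proportional to $n$ allowed in both the index and the weight. Fix a finite field, a locality $r$, a rational rate $0<R<r/(r+1)$ and $0<\varepsilon\le 1/2$. We prove that it is NP-hard, under randomized reductions, to distinguish LRCs of rate $R$ whose $i$-th GHW is within $O(n/i)$ of the bound for every $i$ from those having a subcode of dimension $\varepsilon^{O(1)}n$ supported on $\varepsilon n$ coordinates. The same holds for linear codes without locality, at every rational rate in $(0,1)$. The dependence on $\varepsilon$ is optimal up to the exponent. Over fields with $2^{O(n)}$ elements, the codes of the first kind can be taken to be optimal LRCs, or MDS codes. It follows that, unless ${\rm NP}\subseteq{\rm BPP}$, neither the leakage rate of a coset scheme on the wire-tap channel of type II nor the trellis complexity of a linear code can be approximated arbitrarily well in polynomial time. The reduction encodes cuts of a graph by functions on an algebraic curve.
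\end{abstract}

\section{Introduction}
In an $(n,k,r)$ locally repairable code (LRC), each symbol of an $[n,k]$ linear code is determined by at most $r$ of the others \cite{Gopalan}. The minimum distance tells how many erasures can cause a loss of data. How much can be lost is measured by the generalized Hamming weights (GHWs) \cite{Wei}. For $1\le i\le k$, the $i$-th GHW $d_i$ of a code $\cC$ is the smallest size of the support of an $i$-dimensional subcode, and $d_1<\cdots<d_k$ is the \emph{weight hierarchy} of $\cC$. The same numbers govern the wire-tap channel of type II \cite{OW,Wei} and bound the size of trellises \cite{Forney}.

Hao, Xia, Chen and Fu \cite{Hao} proved the generalized Singleton-like bound
\begin{equation}\label{eq:hao}
 d_i\le n-k-\left\lceil \frac{k-i+1}{r}\right\rceil+i+1
\end{equation}
for LRCs. Without locality the corresponding bound is $d_i\le n-k+i$. Put $\theta=r/(r+1)$ in the first case and $\theta=1$ in the second. Then both bounds say that the \emph{$i$-th defect}
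\begin{equation}\label{eq:defect}
 \sigma_i=n-\left\lfloor \frac{k-i}{\theta}\right\rfloor-d_i
\end{equation}
is nonnegative. An LRC is \emph{optimal} if $\sigma_1=0$. It was shown in \cite{Hao} that an optimal LRC with $r\mid k$ has $\sigma_i=0$ for all $i$. More results on the GHWs of LRCs appear in \cite{Ballico,Munuera,Gruica}. Over a fixed field, random linear codes have $\sigma_i=O(n/i)$; see, e.g., \cite{DJX}.

These results concern special or random codes. For a given code, computing $d_1$ is NP-hard \cite{Vardy}, and so is approximating it within any constant factor \cite{DMS,ChengWan,AustrinKhot,BGLR}. However, hardness of $d_1$ says nothing about the \emph{fraction} of the data that can be lost or leaked, which is described by the curve through the points $(i/n,d_i/n)$. A single light codeword moves this curve by only $1/n$ in the direction of the index. Padding with free coordinates shifts the hard index without changing this. A direct sum of polynomially many copies of a hard instance gives a light subcode of dimension $n^{1-\delta}$, which is still $o(n)$.

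Gaps that are linear in both coordinates are familiar from graph problems such as minimum bisection and balanced bipartite clique. To our knowledge, their hardness is known only under stronger hypotheses: the hardness of random 3SAT \cite{Feige}, the absence of subexponential algorithms for NP \cite{Khot}, or the small set expansion hypothesis \cite{RS}. Hardt and Moitra \cite{HM} used the last of these for a real analogue of our problem, that of finding a subspace which contains many of a given set of points.

In this paper we prove NP-hardness, under randomized reductions, with both gaps linear. Fix a finite field, a value of $\theta$ as above and a rational rate $0<R<\theta$. We show that there are constants $a$ and $c$ such that, for every $0<\varepsilon\le1/2$, it is hard to distinguish codes of rate $R$ with
\begin{equation*}
 d_i\le\varepsilon n \quad\mbox{for all } i\le \varepsilon^a n
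\end{equation*}
from codes of rate $R$ with
\begin{equation*}
 \sigma_i\le cn/i \quad\mbox{for all } 1\le i\le k .
\end{equation*}
Thus a code whose normalized hierarchy lies on the bound cannot be told efficiently from one which loses a constant fraction of its data when $\varepsilon n$ symbols are erased. The problem becomes easy if $\varepsilon^a$ is replaced by any constant larger than $R\varepsilon$.

The obstacle to a direct reduction is the following. Suppose that choosing a coordinate means giving a label to a variable. Then a set which gives many labels to a few variables may support a larger subcode than a set which gives one label to each. We instead let the labels be the values of a single function on a curve, and the chosen coordinates be its zeros. Each variable then has one label automatically, and a pigeonhole argument in a ray class group supplies enough such functions.

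Several ingredients are borrowed. Finding many solutions near a random center by pigeonhole, mapping them at random to witnesses, and tensoring are the steps of Dumer, Micciancio and Sudan \cite{DMS}, who also used algebraic-geometry codes. Counting split polynomials in a residue class appears in \cite{JH,ChengWan}. Forcing a light solution to have rank one is the theme of \cite{AustrinKhot,BGLR}. What is new is a construction in which one witness yields a subcode of linear dimension.

Section \ref{sec:folded} gives the basic reduction. Section \ref{sec:lrc} amplifies it and proves the main theorem. Section \ref{sec:cons} derives the consequences and a limit on further improvement, and Section \ref{sec:conclusion} lists what remains open.

\section{A Gap for Large Subcodes of Folded Codes}\label{sec:folded}
This section reduces the maximum cut problem to a gap problem for folded codes. A \emph{folded code} over a field $\F$ is a linear subspace of $(\F^M)^{n_0}$. Its $n_0$ components are called \emph{blocks}, and its supports and weights are counted in blocks. For any code $\cC$ and any set $S$ of coordinates or blocks, $\cC_S$ denotes the subcode that vanishes on $S$.

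We use two known results.
\begin{enumerate}
\item There are constants $\Delta$ and $\eta>0$ for which the following problem is NP-hard \cite{ALMSS,PY,BK}. Given a graph with $v$ vertices and maximum degree at most $\Delta$, and an integer $\mu$, decide whether some cut has at least $\mu+\eta v$ edges (a \emph{yes-instance}) or every cut has at most $\mu$ edges (a \emph{no-instance}).
\item Let $\ell\ge7$ be a fixed prime power and $Q=\ell^2$. For each $\nu\ge1$ there is a function field $F/\F_Q$ of genus $g\le\ell^\nu$ with a rational place $P_\infty$ and $(\ell-1)\ell^\nu$ further rational places \cite{GS}. For $m<(\ell-1)\ell^\nu$, the values of a basis of the Riemann--Roch space $\cL(mP_\infty)$ at these further places can be computed in time polynomial in $\ell^\nu$ \cite{Shum}.
\end{enumerate}
We also use standard facts on function fields \cite{Stichtenoth}. The space $\cL(G)$ is zero if $\deg G<0$, and has dimension $\deg G+1-g$ if $\deg G\ge2g-1$. The number of divisor classes of a given degree is at most $(\ell+1)^{2g}\le Q^{2g}$. A set of places is identified with the sum of its elements. Throughout, \emph{with high probability} means with probability $1-o(1)$ as $v\to\infty$.

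\subsection{The Construction}
Fix a prime power $q$. Put
\begin{equation*}
 \kappa=\Big(\frac{\eta}{4\Delta}\Big)^2,\qquad \lambda=11\lceil\log_2Q\rceil,\qquad K=\lceil\lambda/\kappa\rceil,\qquad M=2\Delta Q^2,
\end{equation*}
where $Q=\ell^2$ and $\ell$ is a power of $q$ with $\ell-1\ge2(2\lambda+7+K)$. Such an $\ell$ exists because $\lambda$ and $K$ are $O(\log \ell)$. All of these numbers are constants.

Let a graph on the vertices $1,\ldots,v$ and a threshold $\mu$ be given. After taking disjoint copies of the graph and scaling $\mu$, we may assume that $\ell^\nu\le v\le2\ell^\nu$ for some $\nu$. The corresponding field $F$ has genus $g\le v$. Put
\begin{equation*}
 s=\lambda v,\qquad m=s+v+2g-1 .
\end{equation*}
By the choice of $\ell$, we can fix pairwise disjoint sets $X,Z,Y_1,\ldots,Y_v$ among the $(\ell-1)\ell^\nu$ places, with
\begin{equation*}
 |X|=2s,\qquad |Z|=7v,\qquad |Y_j|=K .
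\end{equation*}
Choose the following uniformly and independently: a set $S_0\subset X$ of size $s$ and, for every vertex $j$, a place $P_j\in Y_j$ and a map $\varphi_j:\F_Q\to\{0,1\}$.

A \emph{test} consists of an edge with ends $j<j'$ and two elements $\alpha,\alpha'\in\F_Q$ with $\varphi_j(\alpha)\ne\varphi_{j'}(\alpha')$. Each vertex lies in at most $\Delta Q^2$ tests. Hence the tests can be colored greedily with $M$ colors so that tests of the same color have no common vertex.

For each color $\tau$, let $V_\tau$ be the space of all pairs
\begin{equation*}
 (u,h)\in\cL(mP_\infty-S_0)\times\cL(mP_\infty)
\end{equation*}
that satisfy the following linear conditions.
\begin{enumerate}
\item $h(P)=u(P)$ for all $P\in Z$.
\item For each test $(j,j',\alpha,\alpha')$ of color $\tau$,
\begin{equation*}
 u(P_j)=u(P_{j'}),\qquad h(P_j)=\alpha\,u(P_j),\qquad h(P_{j'})=\alpha'u(P_{j'}).
\end{equation*}
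\item $u(P_j)=0$ for each vertex $j$ that lies in no test of color $\tau$.
\end{enumerate}
Let $\cD\subset(\F_Q^M)^X$ be the image of $V_1\oplus\cdots\oplus V_M$ under the map that sends $(u_\tau,h_\tau)_\tau$ to the word whose block at $P\in X$ is $(h_1(P),\ldots,h_M(P))$.

This map is injective. Indeed, if $h$ vanishes on $X$, then $h=0$ because $m<2s$. Then $u\in\cL(mP_\infty-S_0-Z)$, and this divisor has negative degree. Every condition above involves only values of functions in $\cL(mP_\infty)$ at the given places. So a generator matrix of $\cD$ can be computed in polynomial time.

\subsection{Subcodes and Cuts}
For $f\in F$, let $\alpha_j(f)=f(P_j)$ if $f$ is regular at $P_j$, and $\alpha_j(f)=0$ otherwise. We say that $f$ \emph{passes} the test $(j,j',\alpha,\alpha')$ if $\alpha_j(f)=\alpha$ and $\alpha_{j'}(f)=\alpha'$. Let $\cut(f)$ be the number of edges in the cut $j\mapsto\varphi_j(\alpha_j(f))$. It equals the number of tests passed by $f$.

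Let $e_1,\ldots,e_v$ be the unit vectors of $\F_Q^v$. Let $E_\tau(f)$ be the span of the vectors $e_j+e_{j'}$ over the tests of color $\tau$ passed by $f$, and put
\begin{equation*}
 U_\tau(f)=\{u\in\cL(mP_\infty-S_0):\ (u(P_1),\ldots,u(P_v))\in E_\tau(f)\}.
\end{equation*}

\begin{Lemma}\label{lem:dim}
For every $f\in F$, $\ \sum_{\tau}\dim U_\tau(f)=Mg+\cut(f)$.
\end{Lemma}
\begin{proof}
The divisor $mP_\infty-S_0$ has degree $v+2g-1$, so its space has dimension $v+g$. The kernel of evaluation at $P_1,\ldots,P_v$ is the space of a divisor of degree $2g-1$, and has dimension $g$. Hence the evaluation is onto $\F_Q^v$, and $\dim U_\tau(f)=g+\dim E_\tau(f)$. The vectors spanning $E_\tau(f)$ have disjoint supports, so $\sum_\tau\dim E_\tau(f)$ is the number of passed tests.
\end{proof}

\smallskip
\begin{Lemma}\label{lem:sound}
For a no-instance and any outcome of the random choices, $\dim\cD_S\le Mg+\mu$ for every $S\subset X$ with $|S|\ge s-v$.
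\end{Lemma}
\begin{proof}
Let $W_\tau$ consist of the pairs $(u,h)\in V_\tau$ in which $h$ vanishes on $S$. Then $\dim\cD_S=\sum_\tau\dim W_\tau$. If $(0,h)\in W_\tau$, then $h\in\cL(mP_\infty-S-Z)$. This divisor has degree at most $2g-5v-1<0$, so $h=0$. Thus a pair in $W_\tau$ is determined by $u$.

Take $(u,h)\in W_\tau$ and $(u',h')\in W_{\tau'}$, where the colors may differ. By condition 1), the function $hu'-h'u$ vanishes on $Z$. Therefore
\begin{equation*}
 hu'-h'u\in\cL(2mP_\infty-S_0-S-Z).
\end{equation*}
The degree of this divisor is at most $2m-s-(s-v)-7v=4g-4v-2<0$, so $hu'=h'u$. Hence there is a single $f\in F$ such that $h=fu$ for all pairs in all the spaces $W_\tau$.

Let $(u,h)\in W_\tau$, and let $(j,j',\alpha,\alpha')$ be a test of color $\tau$. If the common value $u(P_j)=u(P_{j'})$ is nonzero, then $f=h/u$ is regular at both places and takes the values $\alpha$ and $\alpha'$ there. So $f$ passes the test. Together with condition 3), this shows that $u\in U_\tau(f)$. By Lemma \ref{lem:dim}, $\dim\cD_S\le Mg+\cut(f)\le Mg+\mu$.
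\end{proof}

\smallskip
The next proof combines a weak second moment estimate with concentration, a device due to Frieze \cite{Frieze}.

\begin{Lemma}\label{lem:complete}
For a yes-instance, with high probability there is a set $S\subset X$ with $|S|=s$ and $\dim\cD_S\ge Mg+\mu+\eta v/2$.
\end{Lemma}
\begin{proof}
Call two $s$-subsets $S,S'$ of $X$ \emph{equivalent} if $S-S'$ is the divisor of a function that takes the value $1$ at every place of $Z$. In other words, they lie in the same ray class modulo $Z$. The $s$-subsets fall into at most $Q^{2g}$ divisor classes. Within one divisor class, fix a member $S_1$, and choose for each member $S$ a function with divisor $S-S_1$. Two members whose functions agree on $Z$ are equivalent. So there are at most $Q^{2g+7v}\le Q^{9v}$ equivalence classes.

Let $\cS$ be the class of $S_0$. Since $\binom{2s}{s}\ge2^s$,
\begin{equation*}
 \Pr[\,|\cS|<2^v\,]\le Q^{9v}\,2^{v}\,2^{-s}\le2^{-v}.
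\end{equation*}
Fix $S_0$ with $|\cS|\ge2^v$. For $S\in\cS$, let $f_S$ be the function with divisor $S-S_0$ that equals $1$ on $Z$. It is regular and nonzero on every $Y_j$.

Let $(z_1,\ldots,z_v)\in\{0,1\}^v$ be a cut with at least $\mu+\eta v$ edges. Let $\Gamma$ be the number of $S\in\cS$ such that $\varphi_j(f_S(P_j))=z_j$ for all $j$. Then $\mathbb{E}\Gamma=|\cS|2^{-v}\ge1$.

Consider two different sets $S,S'\in\cS$, and let $\kappa_j$ be the fraction of $Y_j$ on which $f_S=f_{S'}$. The function $f_S/f_{S'}-1$ is nonzero and has at most $s$ poles, so it has at most $s$ zeros. Hence $\sum_j\kappa_j\le s/K\le\kappa v$. The probability that $\Gamma$ counts both $S$ and $S'$ is
\begin{equation*}
 \prod_{j=1}^v\frac{1+\kappa_j}{4}\le4^{-v}e^{\kappa v}.
\end{equation*}
It follows that $\mathbb{E}\Gamma^2\le\mathbb{E}\Gamma+e^{\kappa v}(\mathbb{E}\Gamma)^2$, and so
\begin{equation}\label{eq:second}
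 \Pr[\Gamma>0]\ge\frac{(\mathbb{E}\Gamma)^2}{\mathbb{E}\Gamma^2}\ge\frac12e^{-\kappa v}.
\end{equation}

Now let $H$ be the minimum, over $S\in\cS$, of the number of $j$ with $\varphi_j(f_S(P_j))\ne z_j$. Changing one of the $v$ independent pairs $(P_j,\varphi_j)$ changes $H$ by at most $1$. By McDiarmid's inequality \cite{McDiarmid}, $\Pr[H=0]\le\exp(-2(\mathbb{E}H)^2/v)$. Comparing this with (\ref{eq:second}) gives $\mathbb{E}H\le\sqrt\kappa\,v$ for $v\ge1/\kappa$. A second application gives $\Pr[H>2\sqrt\kappa\,v]\le e^{-2\kappa v}$. Moving one vertex changes a cut by at most $\Delta$ edges. Hence, with high probability, some $S\in\cS$ satisfies
\begin{equation*}
 \cut(f_S)\ge\mu+\eta v-2\Delta\sqrt\kappa\,v=\mu+\eta v/2 .
\end{equation*}

For this $S$, take $u\in U_\tau(f_S)$ and put $h=f_Su$. Then $h\in\cL(mP_\infty-S)$, and $h=u$ on $Z$. Condition 2) holds for the passed tests by definition. For the other tests of color $\tau$ it holds because $u$ and $h$ vanish at both places. Condition 3) is clear. So $(u,h)\in V_\tau$ and $h$ vanishes on $S$. Lemma \ref{lem:dim} now gives the bound.
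\end{proof}

\smallskip
\begin{Theorem}\label{thm:folded}
For every prime power $q$ there are constants $M_1$ and $1/2<\beta<1$, and a randomized polynomial-time algorithm that maps an instance of the cut problem to an $\F_q$-linear folded code $\cE\subset(\F_q^{M_1})^{n_0}$ with $n_0\ge v$, such that the following hold with high probability.
\begin{enumerate}
\item For a yes-instance, $\cE$ has a subcode of dimension $n_0$ supported on at most $n_0/2$ blocks.
\item For a no-instance, every nonzero word of $\cE$ has more than $\beta n_0$ nonzero blocks.
\end{enumerate}
\end{Theorem}
\begin{proof}
Put $n_0=2s$, $\beta=\frac12+\frac1{2\lambda}$ and $J=\lceil16\lambda/\eta\rceil$, so that $\beta n_0=s+v$. Interleave $J$ copies of $\cD$. That is, take their direct sum and merge the $J$ blocks at each place of $X$. This multiplies the dimension of every subcode $\cD_S$ by $J$. Impose $J(Mg+\mu)+2n_0$ independent, uniformly random $\F_Q$-linear conditions, and let $\cE$ be the resulting subcode.

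For a yes-instance, Lemma \ref{lem:complete} leaves a subcode of dimension at least $J\eta v/2-2n_0\ge2n_0$ that vanishes on $n_0/2$ blocks. For a no-instance, Lemma \ref{lem:sound} shows that the interleaved code has at most $2^{n_0}Q^{J(Mg+\mu)}$ words of weight at most $s+v$. The probability that a nonzero one lies in $\cE$ is at most $2^{n_0}Q^{-2n_0}$. Finally, regard $\cE$ as a code over $\F_q$, with $M_1=JM[\F_Q:\F_q]$. This preserves the weights and does not decrease the dimensions.
\end{proof}

\section{The Hardness of the Weight Hierarchy of LRCs}\label{sec:lrc}
We now widen the gap of Theorem \ref{thm:folded}, turn the folded code into an LRC of low rate, and add random codewords until the prescribed rate is reached.

Codes with and without locality are treated together. For locality $r\ge1$, let $w=r+1$ and let $\cP$ be the $[w,r]$ code of words whose entries sum to zero. Without locality, let $w=1$ and let $\cP$ be the $[1,1]$ code. In both cases $\cP$ has rate $\theta$. Fix a rational $0<R<\theta$ and $0<\varepsilon\le1/2$, and put
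\begin{equation*}
 b_0=\lceil16w/R\rceil,\qquad \xi=R\,2^{-b_0-4}.
\end{equation*}
Let $t$ be the least positive integer with $2\ln(2/\xi)(2\beta)^{-t}\le\varepsilon/3$, and let $D=\lceil\beta^{-t}\ln(2/\xi)\rceil$. Then
\begin{equation}\label{eq:D}
 (1-\beta^t)^D\le\xi/2,\qquad D\,2^{-t}\le\varepsilon/3 .
\end{equation}
Put $n_1=n_0^t$ and $L=M_1^tn_1$. Let $N$ be the least integer with $N\ge8L/(\varepsilon\xi^2)$ for which $RwN$ is an integer, divisible by $r$ in the case of locality $r$. Put $n=wN$ and $k=Rn$. Note that
\begin{equation}\label{eq:L}
 L\le\varepsilon N/3,\qquad L\le RN/8 .
\end{equation}

We work over a field $\F=\F_{q^z}$. Here $z=z(n)$ is any positive integer that is bounded by a polynomial in $n$ and computable in time polynomial in $n$. The main case is $z=1$. Let $\cA=\cP^N\subset\F^n$, and call its $N$ parts \emph{groups}. In the case of locality $r$, every subcode of $\cA$ is an LRC with these repair groups.

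\subsection{An LRC of Low Rate}
Let $\cT$ be the $\F$-span of the tensor power $\cE^{\otimes t}$. It is a folded code with $n_1$ blocks and $L$ symbols in all.

\begin{Lemma}\label{lem:tensor}
With high probability the following hold. For a yes-instance, $\cT$ has a subcode of dimension $n_1$ supported on at most $2^{-t}n_1$ blocks. For a no-instance, every nonzero word of $\cT$ has at least $\beta^tn_1$ nonzero blocks.
\end{Lemma}
\begin{proof}
For a yes-instance, take the tensor power of the subcode in Theorem \ref{thm:folded}. For a no-instance, consider a nonzero word in the tensor product of two folded codes with distances $d$ and $d'$. It is a matrix whose columns lie in the first code and whose rows lie in the second. A nonzero column meets at least $d$ blocks of rows. Each of these blocks contains a nonzero row, which meets at least $d'$ blocks of columns. So the word has weight at least $dd'$. Extending the field does not lower the distance, since the support of a word over $\F$ is the union of the supports of its components in a basis of $\F$ over $\F_q$.
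\end{proof}

\smallskip
Define a random linear map $\cT\to\cA$ as follows. Each of the first $L$ groups holds one symbol of the input, multiplied by a fixed nonzero word of $\cP$. This makes the map injective. Each remaining group, called a \emph{sampling group}, reads $D$ uniformly random blocks and applies a uniformly random linear map from their contents to $\cP$. All choices are independent. Let $\cB\subset\cA$ be the image.

\begin{Lemma}\label{lem:low}
Let $b=\lceil b_0/\log_2|\F|\rceil$. With high probability the following hold. For a yes-instance, $\cB$ has a subcode of dimension $n_1$ supported on at most $\varepsilon n$ coordinates. For a no-instance, $\dim\cB_S<b$ for every set $S$ of at least $k/2$ coordinates.
\end{Lemma}
\begin{proof}
For a yes-instance, take the subcode of Lemma \ref{lem:tensor}. By (\ref{eq:D}), a sampling group reads a block of its support with probability at most $\varepsilon/3$. By Hoeffding's inequality, with high probability at most $2\varepsilon N/3$ sampling groups do so. By (\ref{eq:L}), the image of the subcode is then supported on at most $\varepsilon N$ groups.

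Now consider a no-instance. By (\ref{eq:D}), a sampling group misses a given set of at least $\beta^tn_1$ blocks with probability at most $\xi/2$. The probability that some such set is missed by more than $\xi N$ sampling groups is at most $2^{n_1}e^{-\xi^2N/2}=o(1)$. Fix a choice of the blocks for which this does not happen. By Lemma \ref{lem:tensor}, every nonzero word of $\cT$ is then read as zero by at most $\xi N$ sampling groups.

Let $W\subset\cT$ have dimension $b$, and let $|S|\ge k/2$. The space $W$ has at most $2|\F|^{b-1}\le2^{b_0+1}$ one-dimensional subspaces. Hence reading is injective on $W$ for all but $2^{b_0+1}\xi N=RN/8$ sampling groups. The set $S$ meets at least $RN/2$ groups. By (\ref{eq:L}), at least $RN/4$ of them are sampling groups that read $W$ injectively.

Pick one coordinate of $S$ in each of these groups. These coordinates are independent, uniformly random linear functionals on $W$. So the image of $W$ vanishes on $S$ with probability at most $|\F|^{-bRN/4}$. There are at most $|\F|^{bL}\le|\F|^{bRN/8}$ choices of $W$ and $2^n$ choices of $S$. The total probability is therefore at most
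\begin{equation*}
 2^n|\F|^{-bRN/8}\le2^{n-b_0RN/8}\le2^{-n}.\qedhere
\end{equation*}
\end{proof}

\subsection{An LRC of Prescribed Rate}
We need a standard estimate for random subspaces.

\begin{Lemma}\label{lem:random}
Let $U$ be a subspace of a finite-dimensional space over $\F$, and let $V$ be a uniformly random subspace of codimension $e$. Put $x=\dim(U\cap V)$. Then for every $B\ge0$,
\begin{equation*}
 \Pr[\,x(e-\dim U+x)>B\,]\le4|\F|^{-B}.
\end{equation*}
\end{Lemma}
\begin{proof}
The space $U$ has at most $4|\F|^{j(\dim U-j)}$ subspaces of dimension $j$, and each lies in $V$ with probability at most $|\F|^{-ej}$. So $\Pr[x\ge j]\le4|\F|^{-j(e-\dim U+j)}$. Apply this to the least $j\ge0$ with $j(e-\dim U+j)>B$.
\end{proof}

\smallskip
By (\ref{eq:L}), $\dim\cB\le k/8$. Let $\cC$ be a uniformly random code of dimension $k$ with $\cB\subset\cC\subset\cA$. For a set $S$ of coordinates, write $\rk_\cC(S)=\dim\cC-\dim\cC_S$, and define $\rk_\cA(S)$ in the same way.

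\begin{Lemma}\label{lem:product}
For a no-instance, with high probability every set $S$ of coordinates satisfies
\begin{equation}\label{eq:product}
 \big(k-\rk_\cC(S)\big)\big(\rk_\cA(S)-\rk_\cC(S)\big)\le\frac{2b_0n}{\log_2|\F|}.
\end{equation}
\end{Lemma}
\begin{proof}
Fix $\cB$ as in Lemma \ref{lem:low}, and call the two factors $x$ and $y$. In $\cA/\cB$, consider $U=(\cA_S+\cB)/\cB$ and $V=\cC/\cB$. The subspace $V$ is uniformly random of codimension $e=\dim\cA-k$, and
\begin{equation*}
 \dim U=\dim\cA-\rk_\cA(S)-\dim\cB_S .
\end{equation*}
The natural map $\cC_S\to U\cap V$ is onto and has kernel $\cB_S$. Hence $\dim(U\cap V)=x-\dim\cB_S$, and $e-\dim U+\dim(U\cap V)=y$. By Lemma \ref{lem:random} and a union bound, with probability at least $1-4\cdot2^{-n}$ we have
\begin{equation*}
 (x-\dim\cB_S)\,y\le\frac{2n}{\log_2|\F|}\quad\mbox{for all } S .
\end{equation*}
There are two cases.
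\begin{enumerate}
\item If $x\ge2\dim\cB_S$, then $xy\le4n/\log_2|\F|$, which implies (\ref{eq:product}).
\item If $x<2\dim\cB_S$, then $x<k/4$, and so $|S|\ge k-x\ge k/2$. By Lemma \ref{lem:low}, $x<2(b-1)<2b_0/\log_2|\F|$. Since $y\le n$, (\ref{eq:product}) holds again.\qedhere
\end{enumerate}
\end{proof}

\smallskip
We say that distinguishing two kinds of codes is \emph{NP-hard under randomized reductions} if a randomized polynomial-time algorithm maps the yes-instances of an NP-hard problem to generator matrices of the first kind, and the no-instances to generator matrices of the second kind, with probability tending to $1$. No randomized polynomial-time algorithm then distinguishes the two kinds unless ${\rm NP}\subseteq{\rm BPP}$.

\begin{Theorem}\label{thm:main}
Let $q$ be a prime power. Consider either LRCs of a fixed locality $r\ge1$, with $\theta=r/(r+1)$, or linear codes without locality, with $\theta=1$. Let $0<R<\theta$ be rational. There are constants $a$ and $c$, depending only on $q$, $\theta$ and $R$, with the following property. For every fixed $0<\varepsilon\le1/2$, it is NP-hard under randomized reductions to distinguish the following two kinds of $[n,k=Rn]$ codes over $\F=\F_{q^z}$, where $z=z(n)$ is as above.
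\begin{enumerate}
\item[(A)] $d_i\le\varepsilon n$ for all $1\le i\le\varepsilon^an$.
\item[(B)] $\sigma_i\le\dfrac{cn}{i\log_2|\F|}$ for all $1\le i\le k$.
\end{enumerate}
In the case of locality $r$, the codes have disjoint repair groups of size $r+1$, and $r\mid k$.
\end{Theorem}
\begin{proof}
The reduction outputs $\cC$. It runs in polynomial time because $t$ is a constant.

For a yes-instance, Lemma \ref{lem:low} gives $d_{n_1}\le\varepsilon n$. We have $n/n_1=O(M_1^t/\varepsilon)$ and $t=O(\log(1/\varepsilon))$, with constants that depend only on $q$, $\theta$ and $R$. Since $\varepsilon\le1/2$, it follows that $n_1\ge\varepsilon^an$ for a suitable $a$. This is (A).

For a no-instance, let $S$ be the complement of the support of an $i$-dimensional subcode with support size $d_i$. Then $\rk_\cC(S)\le k-i$. By Lemma \ref{lem:product}, the integer $y=\rk_\cA(S)-\rk_\cC(S)$ is at most $2b_0n/(i\log_2|\F|)$. Any $j$ coordinates of $\cP$ have rank at least $\theta j$. Hence $\theta|S|\le\rk_\cA(S)\le k-i+y$. As $1/\theta\le2$,
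\begin{equation*}
 n-d_i=|S|\le\left\lfloor\frac{k-i}{\theta}\right\rfloor+2y .
\end{equation*}
So $\sigma_i\le2y$, and (B) holds with $c=4b_0$.
\end{proof}

\bigskip
\begin{Remark}
In case (B), $d_i\ge(1-R/\theta-o(1))n$ as soon as $i\to\infty$. So for every constant factor there is a $\gamma>0$ such that $d_{\lfloor\gamma n\rfloor}$ is hard to approximate within that factor. This remains true if the algorithm may replace the index $\lfloor\gamma n\rfloor$ by any smaller index that tends to infinity.
\end{Remark}

\bigskip
\begin{Example}
Take binary LRCs with $r=4$ and $R=1/2$, so that $c=640$. There is a $\gamma>0$ for which it is hard to distinguish codes with
\begin{equation*}
 d_i\ge\frac{3n}{8}+\frac{5i}{4}-\frac{640\,n}{i},\qquad 1\le i\le n/2,
\end{equation*}
from codes in which some $n/100$ erasures destroy $\lfloor\gamma n\rfloor$ bits of data.
\end{Example}

\section{Consequences for Optimal LRCs and Linear Codes}\label{sec:cons}
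This section applies Theorem \ref{thm:main} to optimal LRCs, to the wire-tap channel and to trellises. It then shows that the dimension in (A) cannot be much larger. For a set $T$ of coordinates, $\cC(T)$ denotes the subcode supported in $T$, and $\overline T$ denotes the complement of $T$.

A code $\cC\subset\cA$ of dimension $k$ is \emph{maximally recoverable} \cite{GHJY} if $\rk_\cC(S)=\min\{k,\rk_\cA(S)\}$ for all $S$. Without locality, this means that $\cC$ is MDS. Vardy \cite{Vardy} showed that recognizing MDS codes over large fields of characteristic two is hard. The next result adds a linear gap in both the index and the weight.

\begin{Proposition}\label{prop:optimal}
Let $q$, $r$, $R$, $a$ and $\varepsilon$ be as in Theorem \ref{thm:main}. Over extensions of $\F_q$ with $2^{O(n)}$ elements, it is NP-hard under randomized reductions to distinguish LRCs that satisfy (A) from optimal, maximally recoverable LRCs with $r\mid k$. Without locality, the same holds with MDS codes as the second kind.
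\end{Proposition}
\begin{proof}
Take $z=cn+1$. In case (B), every $\sigma_i$ is less than $1$, and hence zero. The right side of (\ref{eq:product}) is also less than $1$. So for every $S$ one of the two factors on the left is zero, and the code is maximally recoverable.
\end{proof}

\smallskip
In the coset scheme of Ozarow and Wyner \cite{OW}, a secret in $\F_q^k$ is sent as a random word of length $n$ whose syndrome under a fixed $k\times n$ matrix of rank $k$ is the secret. Let $\cC$ be the row space of this matrix. An eavesdropper who reads the coordinates in $T$ learns exactly $\dim\cC(T)$ symbols of information about a uniform secret \cite{OW,Wei}.

\begin{Proposition}\label{prop:wiretap}
Fix $q$, a rational $0<R<1$ and $0<\varepsilon\le1/2$. For coset schemes of rate $R$ over $\F_q$, it is NP-hard under randomized reductions to distinguish the following cases: some set of at most $\varepsilon n$ coordinates reveals at least $\lfloor\varepsilon^an\rfloor$ symbols, or every set of at most $n-k$ coordinates reveals at most $\sqrt{cn}$ symbols.
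\end{Proposition}
\begin{proof}
Apply Theorem \ref{thm:main} with $\theta=1$ and $z=1$. The first case is (A). In case (B), suppose that $|T|\le n-k$ and $i=\dim\cC(T)\ge1$. Then $n-k\ge d_i\ge n-k+i-cn/i$, so $i^2\le cn$.
\end{proof}

\smallskip
Put $\chi(T)=k-\dim\cC(T)-\dim\cC(\overline T)$. If $T$ is an initial segment of the coordinates, $\chi(T)$ is the dimension of the state space of the minimal trellis at that point \cite{Forney}. The \emph{trellis complexity} of $\cC$ is the minimum, over all orders of the coordinates, of the largest such dimension. Computing it exactly is NP-hard \cite{Kashyap}. The \emph{branch-width} is defined similarly. One minimizes over trees whose leaves are the coordinates and whose inner vertices have degree three, and takes the largest $\chi(T)$ over the sets $T$ of leaves cut off by an edge.

\begin{Proposition}\label{prop:trellis}
For every $q$ there is a constant $\delta>0$ such that, unless ${\rm NP}\subseteq{\rm BPP}$, no randomized polynomial-time algorithm approximates the trellis complexity or the branch-width of linear codes over $\F_q$ within a factor $1+\delta$.
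\end{Proposition}
\begin{proof}
Take $R=1/3$ and $\varepsilon=1/6$ in Proposition \ref{prop:wiretap}. In the first case, let $T_0$ be the revealing set, and list it first. An initial segment $T\subset T_0$ has $\chi(T)\le|T|\le k/2$. An initial segment $T\supset T_0$ has $\chi(T)\le k-\lfloor\varepsilon^an\rfloor$. Attaching the coordinates to a path in this order gives the same bound for the branch-width. So both parameters are at most $(1-\Omega(1))k$.

Every order, and every tree, has a cut $T$ with $n/3\le|T|\le2n/3$. Both $T$ and $\overline T$ then have at most $n-k$ elements. So in the second case both parameters are at least $k-2\sqrt{cn}$.
\end{proof}

\smallskip
\begin{Remark}
With our normalization, the branch-width of a binary code equals the rank-width of its fundamental graph \cite{Oum}. Hence Proposition \ref{prop:trellis} also applies to the rank-width of bipartite graphs. Inapproximability of rank-width was previously derived from the small set expansion hypothesis \cite{Yamazaki}.
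\end{Remark}

\bigskip
Finally, a subcode whose rate on its own support exceeds the rate of the whole code is easy to detect. This is the threshold that appears over the real numbers in \cite{HM}.

\begin{Proposition}\label{prop:limit}
If $\varepsilon^a$ in (A) is replaced by a constant $\gamma$ with $R\varepsilon<\gamma\le R$, then for large $n$ the cases (A) and (B) can be distinguished in deterministic polynomial time.
\end{Proposition}
\begin{proof}
The function $\Phi(T)=R|T|-\dim\cC(T)=R|T|+\rk_\cC(\overline T)-k$ is submodular, so its minimum can be computed in polynomial time \cite{GLS}. In case (A) the minimum is at most $1-(\gamma-R\varepsilon)n$. In case (B), let $i=\dim\cC(T)$. Then $\Phi(T)\ge-i$. If $i\ge1$, we also have
\begin{equation*}
 \Phi(T)\ge Rd_i-i\ge(k-i)\Big(1-\frac R\theta\Big)-\frac{ck}{i}\ge-\frac{ck}{i}.
\end{equation*}
So the minimum is at least $-\sqrt{ck}$.
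\end{proof}

\section{Conclusions}\label{sec:conclusion}
The weight hierarchy of an optimal LRC with $r\mid k$ is fixed by its parameters. We showed that for general LRCs, over every finite field, it is NP-hard under randomized reductions even to estimate the normalized hierarchy. Codes within $O(n/i)$ of the generalized Singleton-like bound at every index cannot be distinguished from codes with a subcode of dimension $\varepsilon^an$ on $\varepsilon n$ coordinates. The same holds without locality, and gives hardness of approximation for wire-tap leakage and trellis complexity.

Three questions remain open. Our reduction is randomized, and we do not know a deterministic one. Our exponent $a$ is large, while Proposition \ref{prop:limit} leaves room for hardness at every dimension below $R\varepsilon n$. We also do not know whether trellis complexity is NP-hard to approximate within every constant factor.

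\end{document}
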